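# Stronger Barriers for Symmetry Breaking: Polynomial Redundancy, Unambiguous Certificates and CNF Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry breaking predicate is complete if it accepts exactly one assignment from each orbit. Anders, Brenner and Rattan showed that generating complete predicates for row-column symmetry in polynomial time would put graph isomorphism (GI) in coNP. We strengthen each side of this implication. First, the conclusion already follows if the predicates leave polynomially many assignments in every orbit, even when they are circuits with additional variables. Second, for complete predicates whose additional variables, if any, are uniquely determined, the conclusion improves to GI ∈ UP ∩ coUP. Such predicates can be generated efficiently exactly when graphs can be canonized in unambiguous polynomial time.

We also prove unconditional bounds for complete CNF predicates with at most $n$ additional variables. For Johnson groups of fixed arity $t\ge3$ on $n$ points, they need $2^{\Omega(n^{t-2}/\log^{t+3}n)}$ clauses. For row-column symmetry on $n\times n$ matrices with $\lceil\log^7 n\rceil$ bits per entry, they need superpolynomially many. These two bounds do not cover graphs or one-bit entries.

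## 1 Introduction

Static symmetry breaking adds a constraint that discards symmetric copies of candidate solutions and keeps at least one from each orbit. Crawford, Ginsberg, Luks and Roy [6] introduced these *symmetry breaking predicates* (SBPs) and showed that singling out the lexicographic leader is NP-hard. A central case is the matrix model, whose rows and columns can be permuted independently [7].

Anders, Brenner and Rattan [1] studied arbitrary choices of representatives. Their main theorem says that a polynomial time generator of complete SBPs for row-column symmetry implies GI ∈ coNP. They extended this to circuits with additional variables and to Johnson groups, and asked about the converse. To our knowledge, GI ∈ coNP is still open. The fastest isomorphism test we know of, improving on Babai's [3], takes time $n^{O(\log n/(\log\log n)^{1/6})}$ [10].

The barrier of [1] leaves three questions.

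- **Is completeness needed?** Predicates used in practice are usually partial. Sorting both rows and columns can leave $n!$ copies of a $2n\times2n$ matrix [13], and recent work seeks compact predicates that leave far fewer copies [5]. The verifier of [1] fails as soon as two copies survive.
- **Is there a stronger consequence?** GI ∈ coNP already follows from plausible circuit lower bounds [14].
- **Can small predicates be ruled out unconditionally?**

### 1.1 Our Results

An SBP has *redundancy* at most $L$ if it accepts between $1$ and $L$ assignments in every orbit. This is a worst-case counterpart of Heule's redundancy ratio [12].

**Partial Symmetry Breaking.** Our main theorem replaces redundancy $1$ by any polynomial.

**Theorem 1.1.** *Let $c\ge0$ be a constant. Suppose that symmetry breaking circuits of redundancy at most $N^c$ for row-column symmetry on $N\times N$ matrices can be generated in time polynomial in $N$. Additional variables are allowed. Then GI ∈ coNP. The same holds for the Johnson groups $S_N^{(t)}$, for every fixed $t\ge2$.*

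The case $c=0$ gives Theorems 1.1 and 1.2 of [1]. Our certificate is a list of accepted matrices that is too long to fit into one orbit. Certifying non-isomorphism through the size of a set goes back to Goldwasser and Sipser [9]. Combining many instances into one graph to defeat a short list of answers is in the spirit of Beals, Chang, Gasarch and Torán [4].

**Unambiguous Certificates.** Call an SBP *unambiguous* if every accepted assignment extends to its additional variables in exactly one satisfying way. This covers SBPs without additional variables, as in the main theorem of [1], and their Tseitin encodings.

**Theorem 1.2.** *The following are equivalent.*

1. *Complete unambiguous symmetry breaking circuits for row-column symmetry can be generated in polynomial time.*
2. *Some canonical form for graphs is computable in unambiguous polynomial time.*

*Either statement implies GI ∈ UP ∩ coUP.*

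We know of no derivation of GI ∈ UP ∩ coUP from standard derandomization hypotheses. The difficulty in the proof is that a graph may have exponentially many canonizing permutations. We certify the automorphism group together with the canonical form. To make witnesses unique we use least elements of cosets, following Arvind and Kurur [2].

**Unconditional Lower Bounds.** For CNF predicates with few additional variables we need no complexity assumption.

**Theorem 1.3.** *Let $\varphi$ be a CNF symmetry breaking predicate with $s$ clauses and redundancy at most $L$, where $1\le L\le n/\log^2n$.*

*(a) Fix $t\ge3$ and $\gamma\ge0$. If $\varphi$ is a predicate for $S_n^{(t)}$ with at most $n+\gamma n\log n$ additional variables, then*
$$\log(s+1)=\Omega\!\left(\frac{n^{t-2-\gamma}}{L\log^{t+3}n}\right).$$

*(b) If $\varphi$ is a predicate for row-column symmetry on $n\times n$ matrices with $\ell\le n$ bits per entry, and has at most $n$ additional variables, then*
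$$\log(s+1)=\Omega\!\left(\frac{\ell}{L\log^5n}\right).$$

For CNF predicates without additional variables, part (a) refutes the hypothesis of [1, Theorem 1.2] for every $t\ge3$. The proof uses two standard devices: a union bound over a small family of CNFs, as in depth-three lower bounds [15], and exposing the first falsified clause, as in proofs of Håstad's switching lemma [11].

Theorem 1.3 says nothing for $t=2$ or $\ell=1$. For ordinary Boolean matrices, our improvements are Theorems 1.1 and 1.2, and the barrier remains conditional.

## 2 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

### 2.1 Notions of Symmetry Breaking

Let $G\le\mathrm{Sym}(\Omega)$ act on the assignments $\theta\in\{0,1\}^\Omega$. Let $\psi$ be a Boolean circuit on $\Omega$ and some additional variables. It *accepts* $\theta$ if $\psi(\theta,\alpha)=1$ for some assignment $\alpha$ of the additional variables. It is a *symmetry breaking circuit* for $G$ if it accepts an assignment from every orbit. It is *complete* if its redundancy is $1$. A *CNF predicate* is such a circuit in conjunctive normal form.

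### 2.2 Permutation Groups

*Row-column symmetry* is the action of $\mathrm{Sym}(n)\times\mathrm{Sym}(m)$ on $[n]\times[m]$. With $\ell$ bits per entry, the same group acts on $[n]\times[m]\times[\ell]$ and fixes the last coordinate. The *Johnson group* $S_n^{(t)}$ is $\mathrm{Sym}(n)$ acting on the $t$-subsets of $[n]$. Its orbits on assignments are the isomorphism classes of $t$-uniform hypergraphs.

Permutations act on the right and are ordered lexicographically by their lists of images. We write $H_{(Z)}$ for the pointwise stabilizer in $H$ of a set or tuple $Z$. Given generators of $H\le\mathrm{Sym}(n)$, one can compute in polynomial time generators of $H_{(Z)}$ [8] and the least element of a coset $H\sigma$ [2].

### 2.3 Canonization and Unambiguous Computation

A *canonical form* maps each graph to an isomorphic graph that depends only on its isomorphism class. A language is in UP if it has an NP verifier that accepts at most one certificate per input. A function is computable in *unambiguous polynomial time* if a polynomial time verifier accepts exactly one polynomial-length certificate for every input, and outputs the function value on it.

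## 3 Row-Column Symmetries

We first treat polynomial redundancy and then unambiguous certificates. As in [1], graphs are encoded by incidence matrices, and the certificate supplies the permutations that lead to accepted matrices.

### 3.1 Hardness of Partial Symmetry Breaking

Let $\Gamma^{+j}$ be the graph $\Gamma$ with $j$ new vertices, each adjacent to all other vertices. Given graphs $\Gamma_0,\Gamma_1$ on $n\ge1$ vertices and $w\in\{0,1\}^d$, define the disjoint union
$$X_w=\Gamma_{w_1}^{+1}\sqcup\dots\sqcup\Gamma_{w_d}^{+d}.$$

**Lemma 3.1.** *If $\Gamma_0\cong\Gamma_1$, all $X_w$ are isomorphic. Otherwise they are pairwise non-isomorphic.*

*Proof.* The first claim is immediate. The parts of $X_w$ are connected and have distinct orders. Hence $X_w\cong X_{w'}$ implies $\Gamma_{w_j}^{+j}\cong\Gamma_{w'_j}^{+j}$ for every $j$. Taking complements and deleting $j$ isolated vertices gives $\Gamma_{w_j}\cong\Gamma_{w'_j}$. If $\Gamma_0\not\cong\Gamma_1$, this forces $w=w'$. ∎

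*Proof of Theorem 1.1.* We certify $\Gamma_0\not\cong\Gamma_1$ for graphs with the same number $n$ of vertices. Put $N=4n^4$ and $d=\lfloor c\log N\rfloor+2$, so that $N^c<2^d\le4N^c$. Handling small $n$ by brute force, we may assume $d\le n$.

Each $X_w$ has at most $2n^2$ vertices and at most $N$ edges. Let $A_w$ be its vertex-edge incidence matrix, padded with zeros to size $N\times N$. Then $A_w$ and $A_{w'}$ lie in the same orbit exactly when $X_w\cong X_{w'}$.

*(Certificate.)* For each $w\in\{0,1\}^d$, the certificate contains a row-column permutation $g_w$ and an assignment $\alpha_w$ of the additional variables. Its length is polynomial in $n$.

*(Verifier.)*

1. Generate the circuit $\psi$ for $N\times N$ matrices.
2. Check that $\psi(A_w^{g_w},\alpha_w)=1$ for every $w$.
3. Accept if the $2^d$ matrices $A_w^{g_w}$ are pairwise distinct.

*(Correctness of Verifier.)* If $\Gamma_0\not\cong\Gamma_1$, the matrices $A_w$ lie in distinct orbits by Lemma 3.1. Each orbit has an accepted member, and these members give a valid certificate. If $\Gamma_0\cong\Gamma_1$, all $A_w^{g_w}$ lie in one orbit. It contains at most $N^c<2^d$ accepted matrices, so Step 2 or Step 3 fails.

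*(Johnson Groups.)* Take $t-2$ new points and add all of them to every edge of $X_w$. Pad the resulting $t$-uniform hypergraph with isolated points to order $N$, which is possible for large $n$. Since $d\ge2$, the graph $X_w$ has two disjoint edges. Thus the new points are exactly those lying in every hyperedge. Two of these hypergraphs are therefore isomorphic exactly when the corresponding graphs are, and the same verifier applies. ∎

### 3.2 Unambiguous Certificates for Canonization

Assume statement 1 of Theorem 1.2. Let $\Gamma$ be a graph on $[n]$, and let $v=(v_1,\dots,v_i)$ be a possibly empty tuple of distinct vertices. Define a matrix $A(\Gamma,v)$ with row set $[n]$ and the following columns:

- one zero column,
- the indicator vector of each edge,
- for each $j\le i$, exactly $j$ copies of the indicator vector of $\{v_j\}$.

A permutation of $[n]$ carries the multiset of columns of $A(\Gamma,v)$ to that of $A(\Gamma',v')$ exactly when it is an isomorphism from $\Gamma$ to $\Gamma'$ sending $v$ to $v'$.

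A *labeling* of $(\Gamma,v)$ is a triple $(\sigma,B,\alpha)$ with two properties. First, $(B,\alpha)$ satisfies the symmetry breaking circuit of the appropriate dimensions. Second, $B$ has the same multiset of columns as $A(\Gamma,v)$ with its rows permuted by $\sigma$. Both properties can be checked in polynomial time.

**Lemma 3.2.** *Every pair $(\Gamma,v)$ has a labeling. All its labelings share the same matrix $B=B(\Gamma,v)$ and the same $\alpha$, and their permutations form a right coset of $\mathrm{Aut}(\Gamma)_{(v)}$. Moreover, $B(\Gamma,v)=B(\Gamma',v')$ if and only if $(\Gamma,v)\cong(\Gamma',v')$.*

*Proof.* By completeness, $B$ is the unique accepted matrix in the orbit of $A(\Gamma,v)$. This gives existence and the last claim. Unambiguity determines $\alpha$. If $\sigma$ occurs in a labeling, then $\sigma'$ occurs in one exactly when $\sigma'\sigma^{-1}$ preserves the multiset of columns of $A(\Gamma,v)$. This means $\sigma'\sigma^{-1}\in\mathrm{Aut}(\Gamma)_{(v)}$. ∎

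*Proof of Theorem 1.2.* We first derive statement 2 from statement 1.

*(Certificate.)* The certificate for $\Gamma$ contains a labeling for the empty tuple. For each pair $1\le i<w\le n$, it also contains exactly one of the following:

- a permutation $g_{i,w}$, or
- labelings for the two tuples $(1,\dots,i-1,i)$ and $(1,\dots,i-1,w)$.

We use a format in which these data have a unique encoding.

*(Verifier.)*

1. Check that each given $g_{i,w}$ is an automorphism that fixes $1,\dots,i-1$ and sends $i$ to $w$. Let $H$ be the group they generate.
2. Check all labelings. For each pair $(i,w)$ of the second kind, check that the two matrices differ.
3. Check that each $g_{i,w}$ is the least element of $H_{([i])}\,g_{i,w}$.
4. For each labeling $(\sigma,B,\alpha)$ of a tuple $v$, check that $\sigma$ is the least element of $H_{(v)}\sigma$.
5. Output the graph whose edges are the columns of weight two in the matrix for the empty tuple.

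*(Correctness of Verifier.)* Consider an accepted certificate. By Steps 1 and 2 and Lemma 3.2, the pair $(i,w)$ is of the first kind exactly when some automorphism fixes $1,\dots,i-1$ and sends $i$ to $w$.

It follows that $H=\mathrm{Aut}(\Gamma)$. Indeed, suppose $g\in\mathrm{Aut}(\Gamma)_{([i-1])}$ sends $i$ to $w\ne i$. Then $w>i$, and $g\,g_{i,w}^{-1}$ fixes $[i]$ pointwise. Downward induction on $i$ gives $g\in H$.

The cosets in Steps 3 and 4 therefore depend only on $\Gamma$, and so do their least elements. All matrices and additional assignments are determined by Lemma 3.2. Hence at most one certificate is accepted. Conversely, these very choices pass all checks. By Lemma 3.2 the output is a canonical form.

*(Converse.)* Assume statement 2. Given a matrix $A$, take its bipartite graph and join each row vertex by one edge to a new triangle. The new vertices are exactly those on triangles. Their other neighbors are the rows, and the remaining vertices are the columns.

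Canonize this graph, and read off a matrix $f(A)$ by listing rows and columns in increasing order of their labels. Then $f(A)$ lies in the orbit of $A$ and depends only on that orbit. Compile the verifier into a circuit that takes the certificate as additional variables and checks $f(A)=A$. This circuit is complete and unambiguous.

*(Graph Isomorphism.)* Under statement 2, a pair of graphs has exactly one pair of accepted certificates. Comparing the two outputs decides both isomorphism and non-isomorphism, so GI ∈ UP ∩ coUP. ∎

## 4 Unconditional Lower Bounds

We derive both parts of Theorem 1.3 from one statement about groups that permute many long rows.

### 4.1 Groups Containing a Grid

A *$k\times M$ grid* for $G\le\mathrm{Sym}(\Omega)$ is a set $Z=\{x_{uj}:u\in[k],\,j\in[M]\}$ of $kM$ variables with the following property. For every $\tau\in\mathrm{Sym}(k)$, some element of $G$ sends each $x_{uj}$ to $x_{u^\tau j}$.

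**Theorem 4.1.** *Let $Z$ be a $k\times M$ grid for $G$, with $k\ge2$. Let $\varphi$ be a CNF predicate for $G$ with $s$ clauses, $a$ additional variables and redundancy at most $L$, where $L$ is an integer. Put*
$$\beta=\frac{a+\log|G:G_{(Z)}|}{k},\qquad \lambda=\lceil\beta+\log(kM+1)\rceil .$$
*If $k\ge4L\lambda$, then*
$$\log(s+1)>\frac{M}{2^{22}L\lambda^4\,2^{\beta}}.$$

The idea is to use random matrices whose rows come in blocks of near copies. To order the rows of a block, a small CNF has to be told roughly where they differ. Its only sources for this information are the labeling and the additional variables, which supply $\beta$ bits per row.

**Restricted Formulas.** Identify assignments of $Z$ with assignments of $\Omega$ that vanish outside $Z$. Let $\omega$ consist of the restriction to $Z$ of some $g\in G$, together with an assignment $\alpha$ of the additional variables. There are $2^{\beta k}$ such pairs.

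The function $\varphi_\omega(y)=\varphi(y^g,\alpha)$ is a CNF on $Z$ with at most $s$ clauses. Fix an order on its clauses. We use only two facts.

- **(F1)** Every assignment of $Z$ satisfies some $\varphi_\omega$.
- **(F2)** Among assignments that differ only by row permutations, at most $L$ satisfy a given $\varphi_\omega$.

**Parameters.** Put $h=\log(s+1)$. Since $k>L$, the predicate rejects some assignment, so $h\ge1$. Also $\lambda\ge2$ and $k\ge8$. Suppose for a contradiction that $M\ge2^{22}L\lambda^42^\beta h$. Set
$$b=4L\lambda,\quad T=16\lambda k,\quad Q=16bTh,\quad p=\frac{64\lambda^2}{M},\quad J=\lceil k(1-1/\lambda)\rceil .$$
Since $2^\beta\ge(k!)^{1/k}\ge k/e$, we have
$$pQ=\frac{2^{16}L\lambda^4kh}{M}\le\frac{k\,2^{-\beta}}{64}<\frac12. \tag{1}$$

Split the rows into $\lceil k/b\rceil\le2k/b$ *blocks* of at most $b$ rows. A *cell* is the intersection of a block with a column. A *mask* is an assignment $\mu$ of $Z$ that is constant on every cell. For $P\subseteq Z$, let $\mu\oplus P$ be $\mu$ with the variables of $P$ flipped.

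### 4.2 Masks and Critical Variables

A clause *meets* a cell if it has a variable in it. Given a mask $\mu$ and a sequence of clauses, a cell *supports* the sequence if the first clause meeting it has a literal in that cell that is true under $\mu$.

**Lemma 4.2.** *There is a mask $\mu$ with the following property for every $\omega$. If a sequence of at most $T$ clauses of $\varphi_\omega$ has at most $T$ supporting cells, then it meets at most $Q/b$ cells.*

*Proof.* Choose the value of each cell uniformly and independently. Suppose a sequence meets $m>Q/b=16Th$ cells. Each of them supports it independently with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $T\le m/4$ do so is at most $e^{-m/8}<e^{-2Th}$. There are at most $2^{\beta k}(s+1)^T\le2^{2Th}$ choices of $\omega$ and the sequence. A union bound finishes the proof. ∎

Fix this mask. A *state* is a pair $(\omega,P)$ such that $|P|<J$ and $\mu\oplus P$ satisfies $\varphi_\omega$. A variable $z\in Z\setminus P$ is *critical* for the state if $\mu\oplus(P\cup\{z\})$ falsifies $\varphi_\omega$. In that case let $C_z$ be the first falsified clause, and define the *window*
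$$W_z=\mathrm{Var}(C_z)\setminus(P\cup\{z\}).$$
A cell supporting the one-clause sequence $C_z$ must intersect $P\cup\{z\}$. This set has at most $k\le T$ elements, so Lemma 4.2 gives $|W_z|\le Q$.

**Lemma 4.3.** *Every state has at least $kM/(2\lambda)$ critical variables.*

*Proof.* More than $k/\lambda$ rows contain no element of $P$. Fix a column $j$ and a block. The untouched rows of this block are identical in $\mu\oplus P$. Flipping $x_{uj}$ for different untouched rows $u$ of the block therefore gives distinct assignments that differ only by row permutations. By (F2), at most $L$ of these variables are not critical.

Summing over the blocks, column $j$ contains at least $k/\lambda-2Lk/b=k/(2\lambda)$ critical variables. ∎

Let $\Delta\subseteq Z$ contain each variable independently with probability $p$. A critical variable $z$ is *covered* if $W_z\cap\Delta\ne\emptyset$.

**Lemma 4.4.** *With probability at least $3/4$, the following holds for all states $(\omega,P)$ simultaneously. If $P\subseteq\Delta$ and $\mu\oplus\Delta$ satisfies $\varphi_\omega$, then at least $kM/(4\lambda)$ critical variables are covered.*

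*Proof.* Fix a state. Under the stated conditions, every critical $z\in\Delta$ is covered. Otherwise $\mu\oplus\Delta$ would agree with $\mu\oplus(P\cup\{z\})$ on $\mathrm{Var}(C_z)$ and would falsify $C_z$. So it suffices to bound the probability of the following event $E$: every critical variable in $\Delta$ is covered, but fewer than $kM/(4\lambda)$ critical variables are covered in total.

Put $R=2\lambda k$ and expose $\Delta$ in steps. In each step, choose an unexposed critical $z$ whose window contains no exposed element of $\Delta$, and expose $z$. If $z\in\Delta$, call the step a *hit* and expose $W_z$ too. Stop after $R$ hits, after $\lceil4R/p\rceil$ steps, or when no choice is available.

By (1), the number of exposed variables is at most
$$\lceil4R/p\rceil+RQ\le\frac{5R}{p}<\frac{kM}{4\lambda}.$$
On $E$, Lemma 4.3 gives more than $kM/(4\lambda)$ uncovered critical variables, so a choice is always available. Hence $E$ implies one of two outcomes.

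- There are fewer than $R$ hits in $\lceil4R/p\rceil$ steps. Each step is a hit with conditional probability $p$. By the Chernoff bound, this outcome has probability at most $e^{-9R/8}\le2^{-R}$.
- There are $R$ hits, and each of their windows contains an element of $\Delta$. No such element was exposed before the hit, so each has conditional probability at most $pQ<1/2$. This outcome has probability at most $2^{-R}$.

There are at most $2^{\beta k}(kM+1)^k\le2^{\lambda k}$ states. The total failure probability is thus at most $2^{1-\lambda k}\le1/4$. ∎

### 4.3 Locating the Flipped Variables

*Proof of Theorem 4.1.* Choose *probes* $z_1,\dots,z_T\in Z$ uniformly, independently of each other and of $\Delta$.

*(Search.)* For each $\omega$ we run the following search, starting with no cell exposed. Throughout, $P$ is the set of elements of $\Delta$ in exposed cells. The search *succeeds* and stops once $|P|\ge J$. Round $i\in[T]$ proceeds as follows.

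1. If $\mu\oplus P$ falsifies $\varphi_\omega$, select the first falsified clause.
2. Otherwise, if $z_i$ is critical for $(\omega,P)$, select $C_{z_i}$.
3. If a clause was selected, expose all cells that it meets.

We bound from both sides the probability that some search succeeds.

*(Upper Bound.)* Fix $\omega$ and the probes. The clause selected in round $i$ is falsified by $\mu\oplus P$ or by $\mu\oplus(P\cup\{z_i\})$, and $P$ lies in cells exposed earlier. So a cell first met in round $i$ can support the selected sequence only if it contains $z_i$.

By Lemma 4.2, the search exposes at most $Q$ variables. Each newly exposed variable lies in $\Delta$ with conditional probability $p$. Using (1) and $J\ge k/2$, the search succeeds with probability at most
$$\left(\frac{epQ}{J}\right)^J\le2^{-(\beta+3)J}.$$
Since $\beta\le\lambda$ and $\lambda\ge2$, we have $\beta k\le\beta J/(1-1/\lambda)\le(\beta+2)J$. A union bound over $\omega$ shows that some search succeeds with probability at most $2^{-J}\le1/16$.

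*(Lower Bound.)* Fix $\Delta$ with the property of Lemma 4.4. By (F1), choose $\omega$ such that $\mu\oplus\Delta$ satisfies $\varphi_\omega$. Consider a round of the search for this $\omega$ that begins with $|P|<J$.

If Step 1 applies, the selected clause is true under $\mu\oplus\Delta$ and false under $\mu\oplus P$. It therefore contains a variable of $\Delta\setminus P$, and $P$ grows.

Otherwise $(\omega,P)$ is a state with $P\subseteq\Delta$. With probability at least $1/(4\lambda)$, the new probe is critical and covered. Its window then contains a variable of $\Delta\setminus P$, and again $P$ grows.

With an unlimited supply of probes, the expected number of rounds until success is thus at most $4\lambda J\le T/4$. By Markov's inequality, the search succeeds within $T$ rounds with probability at least $3/4$. Overall, some search succeeds with probability at least $9/16$. This contradicts the upper bound. ∎

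### 4.4 Johnson Actions and Matrices with Longer Entries

*Proof of Theorem 1.3.* We may assume that $L$ is an integer. Put $r=\lfloor n/\log n\rfloor$.

(a) Reserve $r$ of the $n$ points. The other $k=n-r$ points index the rows of a grid, and the $(t-1)$-subsets of the reserved points index its columns. The variable in row $u$ and column $S$ is $S\cup\{u\}$. Thus
$$M=\binom r{t-1}=\Omega\!\left(\frac{n^{t-1}}{\log^{t-1}n}\right).$$
The group has order at most $n^n$, and $n/k\le1+2/\log n$ for large $n$. Hence $\beta\le(1+\gamma)\log n+O(1)$ and $\lambda=O(\log n)$. The condition $k\ge4L\lambda$ holds for large $n$, and Theorem 4.1 gives the bound.

(b) Take as the grid all bits in the first $r$ matrix columns, so that $k=n$ and $M=r\ell$. A group element is determined on the grid by its row permutation and the images of these $r$ columns. Hence $|G:G_{(Z)}|\le n!\,n^r\le(2n)^n$. This gives $\beta\le\log n+2$ and $\lambda=O(\log n)$, and Theorem 4.1 applies again. ∎

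**Remark 4.5.** Theorem 4.1 also gives an exponential bound for row interchangeability alone on $k\times k^2$ matrices. So the row-ordering constraint of [1, Section 5], although a formula of polynomial size, cannot be replaced by a polynomial-size CNF without additional variables. For the same reason, Theorem 1.3 is specific to CNF and gives no lower bound for general circuits.

## 5 Conclusion and Future Work

The graph non-isomorphism barrier applies to all efficiently generated predicates for row-column symmetry that have polynomial redundancy. For complete unambiguous predicates, it rises to GI ∈ UP ∩ coUP and has an exact converse in terms of canonization. For Johnson groups of fixed arity at least three, complete CNF predicates with linearly many additional variables provably have exponential size. Two questions remain.

1. Does Theorem 1.1 extend to quasi-polynomial redundancy? Our certificate grows linearly with the redundancy.
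2. Do complete CNF predicates without additional variables need exponential size for graphs, or for matrices with one-bit entries? In these cases the labeling alone carries enough information to make Theorem 4.1 trivial.
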